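# Vector lattice Hilbert spaces with bounded scalar contractions in any number of variables but no coercive Z-form

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X$ be a vector lattice Hilbert space with closed positive cone. We ask when $X$ admits a coercive operator $M$ such that, for all $q$ and all $p\ge0$, the solution of the linear complementarity problem minimizes $(x,p)$ subject to $x\ge0$, $Mx+q\ge0$. This happens exactly when $X$ carries a coercive Z-form, and exactly when vector-valued lattice contractions act on $X$ with uniformly bounded norm.

Our main result is that scalar-valued contractions do not suffice, however many variables they have. For $0<\alpha\le1$, consider the space on the infinite torus with Fourier weight $\max(1,\|k\|_{\ell^r})^\alpha$. If $1\le r\le2$ it carries a coercive Z-form. If $3\le r<\infty$ it is not closed under absolute values. If $2<r<3$ it carries no coercive Z-form, although every 1-Lipschitz $\Phi:\mathbb R^n\to\mathbb R$ with $\Phi(0)=0$ acts with norm at most $1+C_r\sqrt\alpha$, independently of $n$.

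**AMS Subject Classifications:** 90C33, 46B40, 31C25, 47H30.

**Key Words:** Linear complementarity problem; linear program; Condition Z; Dirichlet space; normal contraction.

## Significance and explanation

An obstacle problem can be solved as a linear program when its operator satisfies a sign condition, Condition Z. We determine the spaces on which some coercive operator satisfies this condition. The classical test is that contracting a function should not increase its energy. If an increase of one percent is tolerated, that test can be passed by spaces on which no such operator exists.

## 1. Introduction

In $\mathbb R^N$, a linear complementarity problem whose matrix is positive definite, with non-positive off-diagonal entries, can be solved by a linear program (Cottle and Veinott [1972], Tamir [1974], Mangasarian [1976]). Cryer and Dempster [1978] proved the corresponding theorem for a coercive operator satisfying Condition Z on a vector lattice Hilbert space. Extensions are due to Riddell [1981] and Borwein and Dempster [1989]. In this work the operator is given. We ask instead: *on which vector lattice Hilbert spaces does such an operator exist?*

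The isometric form of the question is classical. A quadratic form which is decreased by the unit contraction is decreased by all normal contractions, including those of several variables (Beurling and Deny [1959]; see Schmidt [2017]). Brigati and Hartarsky [2022] and Puchert [2025] give nonlinear versions, also with constant one. Here the norm of $X$ matters only up to equivalence, so one needs a criterion which tolerates a constant.

The lattice property is not enough. The Sobolev space $H^\sigma$ is a vector lattice for $1<\sigma<3/2$ (Bourdaud and Meyer [1991], Oswald [1992]), and it has no coercive Z-form. In that example, however, scalar contractions are already unbounded. It is natural to expect that their boundedness, uniformly in the number of variables, is the right criterion.

We show that it is not. The right criterion uses vector-valued contractions (Theorem 4.3), and no bound on the number of variables or on the number of components can be imposed (Theorem 6.1). The situation resembles the similarity problem for operators, where complete polynomial boundedness suffices (Paulsen [1984]) and polynomial boundedness does not (Pisier [1997]).

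The obstruction in our examples is the known failure of $\ell^r$, $r>2$, to embed uniformly or coarsely in Hilbert space (Aharoni, Maurey and Mityagin [1985], Johnson and Randrianarivony [2006], Mendel and Naor [2008]). The main work is to show that scalar contractions cannot detect this obstruction when $r<3$.

Section 2 fixes the notation. Sections 3 and 4 establish the criterion. Section 5 contains the main estimate, and section 6 the main theorem. Section 7 treats matrices.

## 2. Preliminaries

$X$ is a real Hilbert space and a vector lattice, with closed positive cone $P$ and dual cone $P^*\subset X^*$. For a continuous linear $M:X\to X^*$ put $a(u,v)=(v,Mu)$. Given $q\in X^*$ and $p\in P^*$, the two problems are

$$\text{(LC)}\qquad x\ge0,\quad Mx+q\ge0,\quad (x,Mx+q)=0,$$

$$\text{(LP)}\qquad \text{minimize }(x,p)\ \text{ subject to }\ x\ge0,\ Mx+q\ge0 .$$

If $a$ is coercive, LC has a unique solution $x(q)$. A continuous bilinear form is a *Z-form* if it satisfies

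**Condition Z.** $a(u,v)\le0$ whenever $\inf(u,v)=0$.

For $x\in X^n$ we write $\|x\|^2=\sum\|x_i\|^2$ and $a(x,x)=\sum a(x_i,x_i)$. Finite-dimensional spaces have the Euclidean norm, and a complex function counts as two real components.

A *lattice contraction* is a 1-Lipschitz map $\Phi:\mathbb R^n\to\mathbb R^m$ whose components are built from the coordinates by finitely many linear and lattice operations. The same expression defines $\Phi(x)\in X^m$ for $x\in X^n$. Set

$$c(X)=\sup\|\Phi(x)\|/\|x\|,$$

the supremum being over all $n,m$, all $x\ne0$ and all lattice contractions. Let $c_1(X)$ be the same supremum with $m=1$ and $n$ arbitrary.

We use two standard facts (Schaefer [1974], Aliprantis and Tourky [2007]).

**(a)** Since $P$ is closed, $X$ is Archimedean. By the Kakutani–Krein theorem, any finite subset of $X$ lies in a sublattice which can be identified with a sublattice of some $C(K)$, $K$ compact, containing the constant function $e=1$.

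**(b)** Since $P$ is closed and generating, the Krein–Šmulian theorem shows that if $z_n\to0$, there are $z_n'\in P$ with $z_n\le z_n'$ and $z_n'\to0$.

In a representation as in (a), we write $y\prec x$ if

$$|\lambda y(t)-\mu y(t')|\le|\lambda x(t)-\mu x(t')|\qquad(t,t'\in K;\ \lambda,\mu\ge0).$$

This holds if $y=\Phi(x)$ for a lattice contraction $\Phi$. It also holds if

$$|y(t)|=|x(t)|\quad\text{and}\quad y(t)\cdot y(t')\ge x(t)\cdot x(t')\qquad(t,t'\in K).\tag{2.1}$$

### 2.1 The spaces $X_{r,\alpha}$

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $\Gamma$ be one of the following groups, with Haar probability measure:

- $\mathbb T^\infty$, whose characters are indexed by finitely supported integer sequences $k$;
- the subgroup $\mathbb Z_\nu^{\,l}$ of $\mathbb T^l$, where $\nu\ge4$ is a power of 2, with characters indexed by $-\nu/2<k_i\le\nu/2$.

For $1\le r<\infty$ and $\alpha>0$, put $|k|_r=(\sum|k_i|^r)^{1/r}$. Let $X_{r,\alpha}(\Gamma)$ consist of the real $x\in L^2(\Gamma)$ for which

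$$\|x\|^2=\sum_k\max(1,|k|_r)^\alpha|\hat x(k)|^2<\infty .$$

The pointwise order has a closed cone, and trigonometric polynomials are dense. With $E_R(x)^2=\sum_{|k|_r>R}|\hat x(k)|^2$, we have

$$\|x\|^2=\|x\|_2^2+\int_1^\infty E_R(x)^2\,\alpha R^{\alpha-1}\,dR .\tag{2.2}$$

## 3. Folding maps

A *fold* is a map $(\xi_1,\dots,\xi_n)\mapsto(|\xi_1|,\xi_2,\dots,\xi_n)$. A *folding map* is a finite composition of folds and of linear maps of norm at most 1. Every folding map is a lattice contraction.

Murari, Furuya and Schönlieb [2026] show that such compositions, with affine layers allowed, approximate all Euclidean 1-Lipschitz maps; see also Goujon [2026]. We need a positively homogeneous variant, and include a proof.

**Lemma 3.1.** Let $\xi_1,\dots,\xi_N\in\mathbb R^n$ and $\eta_1,\dots,\eta_N\in\mathbb R^m$ satisfy $|\lambda\eta_i-\mu\eta_j|\le|\lambda\xi_i-\mu\xi_j|$ for all $i,j$ and all $\lambda,\mu\ge0$. For $0<\theta<1$ there is a folding map $F$ with $F(\xi_i)=\theta\eta_i$ for all $i$.

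**Proof:** By homogeneity we may assume that the $\xi_i$ are non-zero and lie on distinct rays. Let $G$ be their Gram matrix, and put $b_i=(|\xi_i|^2-|\eta_i|^2)^{1/2}$. The hypothesis gives $\xi_i\cdot\xi_j\le\eta_i\cdot\eta_j+b_ib_j$. Thus the Gram matrix $G'$ of the vectors $(\eta_i,b_i)$ has the same diagonal as $G$, and $G'\ge G$ entrywise.

Let $\mathcal G$ be the set of Gram matrices of families $(F(\xi_i))_i$, with $F$ a folding map. Write $\preceq$ for the semidefinite order. Then:

1. $\mathcal G$ is convex, because $(\sqrt\lambda F_1,\sqrt{1-\lambda}F_2)$ is a folding map.
2. Any family whose Gram matrix is $\preceq H$ for some $H\in\mathcal G$ has the form $(F(\xi_i))_i$. To see this, compose with a linear contraction.
3. If $H\in\mathcal G$ and $zz^T\preceq H$, then $H-zz^T+z^\sharp (z^\sharp)^T\in\mathcal G$, where $z_i^\sharp=|z_i|$. To see this, realize $H$ by vectors with first coordinates $z_i$ and fold.

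The multiples of the vectors $(F(\xi_i))_i$, with $F$ a scalar folding map, form a vector sublattice of $\mathbb R^N$. For $i\ne j$, some linear functional is positive at $\xi_i$ and negative at $\xi_j$, so this sublattice is all of $\mathbb R^N$. By property 1, $\delta I\in\mathcal G$ for some $\delta>0$. Put

$$H_0=\theta^2G+(1-\theta^2)\delta I\in\mathcal G,\qquad H_1=\theta^2G'+(1-\theta^2)\delta I .$$

Property 3 with $z=\varepsilon(e_i-e_j)$ adds $2\varepsilon^2$ to the entries $(i,j)$ and $(j,i)$ and changes nothing else. Divide $H_1-H_0$ into many equal parts, and add each part one pair of entries at a time. All intermediate matrices are close to the segment $[H_0,H_1]$, so they are uniformly positive definite and every step is allowed. Hence $H_1\in\mathcal G$. Property 2 now applies to the family $(\theta\eta_i)$. $\square$

**Lemma 3.2.** Let $x\in X^n$, $y\in X^m$ and $y\prec x$. Then $\|y\|\le c(X)\|x\|$, and $c(X)$ may be replaced by $c_1(X)$ if $m=1$. Moreover, $a(y,y)\le a(x,x)$ for every symmetric coercive Z-form $a$.

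**Proof:** Apply Lemma 3.1 to finer and finer finite nets in the range of $(x,y)$, with $\theta\to1$. We obtain folding maps $F_j$ such that each component of $F_j(x)-y$ lies between $-\delta_je$ and $\delta_je$, where $\delta_j\to0$. Since $P$ is weakly closed, $y$ is the only possible weak cluster point of $F_j(x)$. Thus, if the sequence is bounded, it converges weakly to $y$. This proves the first assertion.

For the second, linear contractions do not increase $a(x,x)$. Neither do folds, because $a(|u|,|u|)=a(u,u)+4a(u^+,u^-)$. Hence $a(F_j(x),F_j(x))\le a(x,x)$, and weak lower semicontinuity completes the proof. $\square$

## 4. The spaces on which LC can be solved by LP

**Theorem 4.1.** Let $1\le C<\infty$. There is a symmetric Z-form with $\|x\|^2\le a(x,x)\le C^2\|x\|^2$ for all $x\in X$ if and only if $c(X)\le C$.

**Proof:** If $a$ exists, Lemma 3.2 gives $\|\Phi(x)\|^2\le a(\Phi(x),\Phi(x))\le a(x,x)\le C^2\|x\|^2$.

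Conversely, let $c(X)\le C$. For a symmetric algebraic tensor $\tau\in X\otimes X$, let $\pi(\tau)$ be the infimum of $C^2\|x\|^2-\|y\|^2$ over all finite representations

$$\tau=\sum x_i\otimes x_i-\sum y_j\otimes y_j+\sum(u_k\otimes v_k+v_k\otimes u_k),\qquad\inf(u_k,v_k)=0 .$$

If $\tau=0$, represent all these elements in one space $C(K)$ and evaluate at $(t,t')$. This gives (2.1), so $\|y\|\le C\|x\|$ by Lemma 3.2. Hence $\pi(0)=0$, and $\pi$ is a finite sublinear functional.

By the Hahn–Banach theorem there is a linear $f\le\pi$. Put $a(u,v)=\frac12f(u\otimes v+v\otimes u)$. Applying $f\le\pi$ to the three kinds of term gives $a(x,x)\le C^2\|x\|^2$, $a(y,y)\ge\|y\|^2$, and Condition Z. $\square$

The next lemma, familiar for matrices, shows that Condition Z cannot be avoided.

**Lemma 4.2.** Let $a$ be coercive. If $x(q)$ solves LP for every $q\in X^*$ and every $p\in P^*$, then $a$ is a Z-form.

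**Proof:** Since $P$ is closed, $x(q)$ is the least feasible element. Let $\inf(u,v)=0$, and let $W=\{w\in P^*:(v,w)=0\}$, directed by addition. Put $x_w=x(w-Mu)$. As $u$ is feasible for this problem, $0\le x_w\le u$. From LC,

$$a(x_w,x_w)+(x_w,w)=a(u,x_w),\qquad a(x_w,v)\ge a(u,v).$$

Thus $x_w$ and $(x_w,w)$ are bounded. Let $z$ be a weak cluster point of the net $(x_w)$. Then $0\le z\le u$ and $a(u,v)\le a(z,v)$. Also $z$ annihilates $W$, since $(x_w,w_0)\le C/n$ whenever $w\in nw_0+W$.

Now $W$ is the dual cone of $P+\mathbb Rv$, so $-z$ lies in the closure of that cone. By (b), $z\le\lambda_nv+z_n'$ with $\lambda_n\ge0$ and $0\le z_n'\to0$. Therefore $z\le\inf(u,\lambda_nv+z_n')\le z_n'$. It follows that $z=0$ and $a(u,v)\le0$. $\square$

**Theorem 4.3.** The following are equivalent.

(i) There is a coercive $M$ such that $x(q)$ solves LP for all $q\in X^*$ and $p\in P^*$.

(ii) $X$ carries a coercive Z-form.

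(iii) $c(X)<\infty$.

**Proof:** Lemma 4.2 shows that (i) implies (ii). For a coercive Z-form, $x(q)$ is the least feasible element (Cryer and Dempster [1978, Theorem 5.1]), which gives the converse. The symmetric part of a Z-form is a Z-form, so Theorem 4.1 shows that (ii) and (iii) are equivalent. $\square$

For example, in $H^\sigma(\mathbb T)$ with $1<\sigma<3/2$, take $x=e^{it}$ and $y=(L^{-1}e^{iLt},(1-L^{-2})^{1/2})$. Then (2.1) holds, and $\|y\|\to\infty$ as the integer $L\to\infty$. Each of the three real components satisfies $y_j\prec x$, so even $c_1$ is infinite.

## 5. Contractions with few variables or few components

In this section $2<r<s<3$. Constants never depend on $\Gamma$ or on the dimension of the Euclidean space $H$.

Let $h$ range over $2\pi2^j$, $j\in\mathbb Z$, if $\Gamma=\mathbb T^\infty$, and over $2\pi2^j/\nu$, $j\ge0$, if $\Gamma=\mathbb Z_\nu^{\,l}$. For $f:\Gamma\to H$ put

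$$\Delta^\pm_{i,h}f(t)=f(t\pm he_i)-f(t),\qquad\Delta^2_{i,h}=\Delta^+_{i,h}+\Delta^-_{i,h},\qquad D(f)=\sum_{i,h}h^{-r}\|\Delta^2_{i,h}f\|_2^2 .$$

We have $\sum_hh^{-r}\sin^4(hk_i/2)\asymp|k_i|^r$. The upper bound is a geometric sum, and the lower bound comes from the term with $\pi/2<h|k_i|\le\pi$. By Parseval's identity,

$$D(f)\asymp\sum_k|k|_r^r\,|\hat f(k)|^2 .\tag{5.1}$$

Define $\Theta(z,\rho)=z^s/(z+\rho)^{s-2}$ for $z,\rho\ge0$, with $\Theta(0,0)=0$. This function increases in $z$ and decreases in $\rho$, and

$$\Theta(Az,\rho/B)\le A^sB^{s-2}\Theta(z,\rho)\qquad(A,B\ge1).\tag{5.2}$$

The first lemma is a dimension-free, vector-valued relative of the Bourdaud–Meyer theorem. Its proof uses Marchaud's device of doubling the step.

**Lemma 5.1.** For $f\in L^2(\Gamma;H)$,

$$\sum_{i,h,\pm}h^{-r}\int_\Gamma\Theta(|\Delta^\pm_{i,h}f|,|f|)\le C_{r,s}D(f).$$

**Proof:** For $(\xi,\eta)\ne(0,0)$ put

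$$W(\xi,\eta)=\int_0^1|(1-\lambda)\xi+\lambda\eta|^{2-s}d\lambda,\qquad B(\xi,\eta)=|\xi-\eta|^sW(\xi,\eta),$$

and let $B(0,0)=0$. If $|\xi|=1\ge|\eta|$, projection onto $\xi$ gives $|(1-\lambda)\xi+\lambda\eta|\ge|1-\lambda b|$ with $0\le b\le2$. Since $s-2<1$, it follows that $W\asymp(|\xi|+|\eta|)^{2-s}$. The same bound with a slightly larger $s$ gives uniform integrability, so $W$ is continuous. In particular,

$$B(\xi,\eta)\asymp\Theta(|\xi-\eta|,|\xi|)\le|\xi-\eta|^2 .$$

At the midpoint $\omega=(\xi+\eta)/2$ we have the identity

$$B(\xi,\omega)+B(\omega,\eta)=2^{1-s}B(\xi,\eta).\tag{5.3}$$

Next, for each $\delta>0$ and all $\xi,\omega,\zeta\in H$,

$$B(\xi,\omega+\zeta)\le(1+\delta)B(\xi,\omega)+C_\delta|\zeta|^2 .\tag{5.4}$$

If $|\zeta|<\kappa|\xi-\omega|$ with $\kappa$ small, this follows from homogeneity and the uniform continuity of $\log W$ near $|\xi|+|\omega|=1$. The three vectors span at most three dimensions, so $\kappa$ does not depend on $H$. If $|\zeta|\ge\kappa|\xi-\omega|$, the left side is at most $C(1+1/\kappa)^2|\zeta|^2$.

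Fix $i$ and put $I(h)=\int B(f(t),f(t+he_i))\,dt$. Use (5.3) and (5.4) with $\xi=f(t-he_i)$, $\eta=f(t+he_i)$ and $\omega+\zeta=f(t)$. Since $B$ is symmetric, integration gives

$$h^{-r}I(h)\le(1+\delta)2^{r-s}(2h)^{-r}I(2h)+C_\delta h^{-r}\|\Delta^2_{i,h}f\|_2^2 .$$

Choose $\delta$ with $(1+\delta)2^{r-s}<1$, and sum over $h\ge h_0$. The sums are finite because $I(h)\le C\|f\|_2^2$, so the first term on the right can be absorbed. Let $h_0\to0$ and sum over $i$. $\square$

The next lemma is the only place where the number of variables or components matters. We use the theorem of Lasry and Lions [1986]: if $\Phi$ is a bounded *real-valued* 1-Lipschitz function on a Hilbert space and $\rho>0$, there is a 1-Lipschitz function $\Phi_\rho$ with $|\Phi_\rho-\Phi|\le\rho$ whose gradient is $(2/\rho)$-Lipschitz.

**Lemma 5.2.** Let $\Phi:\mathbb R^n\to\mathbb R^m$ be bounded and 1-Lipschitz, with $\min(n,m)\le d$. There is a continuous $\Psi:\mathbb R^n\times H\to\mathbb R^m$ such that $|\Psi(\xi,\zeta)-\Phi(\xi)|\le C_d|\zeta|$ and, for $z=(\xi,\zeta)$ and all increments $b_+,b_-$,

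$$|\Psi(z+b_+)+\Psi(z+b_-)-2\Psi(z)|^2\le C_d\Big(|b_++b_-|^2+\sum_\pm\Theta(|b_\pm|,|\zeta|)\Big).\tag{5.5}$$

**Proof:** There are maps $\Phi_\rho$ with

$$|\Phi_\rho-\Phi|\le C_d\rho,\qquad \operatorname{Lip}\Phi_\rho\le C_d,\qquad \operatorname{Lip}\Phi_\rho'\le C_d/\rho .$$

If $n\le d$, mollify. If $m\le d$, apply the Lasry–Lions theorem to each component.

Take a smooth $\chi\ge0$ supported in $(1/2,2)$ with $\sum_{j\in\mathbb Z}\chi(2^{-j}\rho)=1$ for $\rho>0$. Put $\Psi(\xi,0)=\Phi(\xi)$ and

$$\Psi(\xi,\zeta)=\sum_j\chi(2^{-j}|\zeta|)\,\Phi_{2^j}(\xi)\qquad(\zeta\ne0).$$

The first assertion is immediate, and $\Psi$ is continuous. Where $|\zeta|\asymp2^i$, write

$$\Psi=\Phi_{2^i}+\sum_j\chi(2^{-j}|\zeta|)(\Phi_{2^j}-\Phi_{2^i}).$$

Boundedly many terms occur, and each difference is $O(2^i)$. The product rule shows that $\Psi$ is $C_d$-Lipschitz, and that $\Psi'$ is $(C_d/|\zeta|)$-Lipschitz on the ball of radius $|\zeta|/2$ about $z$. Hence, for $\zeta\ne0$,

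$$|\Psi(z+b)-\Psi(z)-\Psi'(z)b|^2\le C_d\min(|b|^2,|b|^4/|\zeta|^2)\le 2C_d\,\Theta(|b|,|\zeta|).$$

Adding the expansions for $b_+$ and $b_-$ gives (5.5). For $\zeta=0$, (5.5) follows from the Lipschitz bound. $\square$

We now smooth $\Phi$ at a scale which varies from point to point with the oscillation of its argument.

**Lemma 5.3.** Let $0<\gamma<1$, and let $\Phi:\mathbb R^n\to\mathbb R^m$ be 1-Lipschitz with $\min(n,m)\le d$. If $g$ is an $\mathbb R^n$-valued trigonometric polynomial with spectrum in $|k|_r\le R$, then

$$E_R(\Phi(g))^2\le C_{r,\gamma,d}\sum_k(|k|_r/R)^{2\gamma}|\hat g(k)|^2 .$$

**Proof:** Since $g$ is bounded, we may assume that $\Phi$ is bounded. Choose $s\in(r,3)$ and $\tau>0$ with $s(\gamma+\tau)\le r$.

Write $g=\hat g(0)+\sum_{j\ge0}g_j$, a finite sum in which $g_j$ has spectrum in $2^{-j-1}R<|k|_r\le2^{-j}R$. Put

$$G=(2^{-\gamma j}g_j)_j,\qquad S=\|G\|_2^2,\qquad U=(g,G),\qquad u=\Psi(U),$$

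with $\Psi$ from Lemma 5.2. It suffices to prove that $E_R(\Phi(g))^2\le CS$. We already have $\|u-\Phi(g)\|_2^2\le CS$.

For any first difference $\Delta=\Delta^\pm_{i,h}$,

$$|\Delta U|\le2\sum_j|\Delta g_j|\le C\max_j2^{\tau j}|\Delta g_j| .$$

Also $|G|\ge2^{-\gamma j}|g_j|$ for every $j$. Since $\tau s+\gamma(s-2)\le r-2\gamma$, (5.2) gives

$$\Theta(|\Delta U|,|G|)\le C\sum_j2^{(r-2\gamma)j}\,\Theta(|\Delta g_j|,|g_j|).$$

Apply (5.5) with $b_\pm=\Delta^\pm_{i,h}U$, and then Lemma 5.1 to each $g_j$. Using $D(U)\le2\sum_jD(g_j)$ and (5.1), we find

$$D(u)\le C\sum_j2^{(r-2\gamma)j}D(g_j)\le CR^r\sum_j2^{-2\gamma j}\|g_j\|_2^2=CR^rS .$$

By (5.1) again, $E_R(u)^2\le CR^{-r}D(u)\le CS$. $\square$

**Theorem 5.4.** Let $2<r<3$, $0<\alpha<2$ and $X=X_{r,\alpha}(\Gamma)$. Let $\Phi:\mathbb R^n\to\mathbb R^m$ be 1-Lipschitz, with $\Phi(0)=0$ and $\min(n,m)\le d$. Then $\Phi$ maps $X^n$ into $X^m$, and

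$$\|\Phi(x)\|\le C_{r,\alpha,d}\|x\| .$$

For $\alpha\le1$ the constant is at most $1+C_{r,d}\sqrt\alpha$. In particular, $X$ is a vector lattice and $c_1(X)<\infty$.

**Proof:** By density and Fatou's lemma we may assume that $x$ is a trigonometric polynomial. Choose $\gamma\in(\alpha/2,1)$, taking $\gamma=3/4$ if $\alpha\le1$. Let $g$ be the part of $x$ with $|k|_r\le R$. Then $\|\Phi(x)-\Phi(g)\|_2\le E_R(x)$, so Lemma 5.3 gives

$$E_R(\Phi(x))\le E_R(x)+\Big(C\sum_{0<|k|_r\le R}(|k|_r/R)^{2\gamma}|\hat x(k)|^2\Big)^{1/2}.$$

Moreover $\|\Phi(x)\|_2\le\|x\|_2$, and

$$\int_{|k|_r}^\infty(|k|_r/R)^{2\gamma}\alpha R^{\alpha-1}dR=\frac{\alpha}{2\gamma-\alpha}\,|k|_r^\alpha .$$

Minkowski's inequality in (2.2) yields $\|\Phi(x)\|\le\big(1+\sqrt{C\alpha/(2\gamma-\alpha)}\big)\|x\|$. $\square$

## 6. The three ranges of $r$

**Theorem 6.1.** Let $0<\alpha\le1$ and $X=X_{r,\alpha}(\mathbb T^\infty)$.

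(i) If $1\le r\le2$, then $X$ is a vector lattice and carries a coercive Z-form.

(ii) If $2<r<3$, then $X$ is a vector lattice, and

$$\|\Phi(x)\|\le(1+C_{r,d}\sqrt\alpha)\|x\|$$

for every 1-Lipschitz $\Phi:\mathbb R^n\to\mathbb R^m$ with $\Phi(0)=0$ and $\min(n,m)\le d$. Nevertheless $X$ carries no coercive Z-form. For every coercive $M:X\to X^*$ there are $q\in X^*$ and $p\in P^*$ such that the solution of LC does not solve LP.

(iii) If $3\le r<\infty$, there is $x\in X$ with $|x|\notin X$.

**Proof:** (i) The form $a(u,v)=\sum(1+|k|_r^\alpha)\hat u(k)\overline{\hat v(k)}$ is continuous and coercive. For $0<\alpha\le r\le2$, the function $\exp(-\lambda|k|_r^\alpha)$ is positive definite (Schoenberg [1938]). It is therefore the Fourier transform of a probability measure $\mu_\lambda$, and

$$a(u,u)=\|u\|_2^2+\lim_{\lambda\downarrow0}\lambda^{-1}\int(u-\mu_\lambda*u)\,u .$$

Hence $a(|u|,|u|)\le a(u,u)$, which gives both assertions.

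(ii) In view of Theorems 5.4 and 4.3, we need only show that $c(X)=\infty$. Let $L$ be a positive integer and $l=2L^2$. Define

$$x(t)=\big(2^{-l/2}e^{i\varepsilon\cdot t}\big)_{\varepsilon\in\{0,1\}^l},\qquad y(t)=\Big(\frac{\sqrt3}2,\ \frac{e^{iLt_1}}{2\sqrt l},\dots,\frac{e^{iLt_l}}{2\sqrt l}\Big).$$

Then $|x(t)|=|y(t)|=1$. Let $u\in[-\pi,\pi]^l$ represent the first $l$ coordinates of $t-t'$, and put $v=|u|^2/8$. We have

$$x(t)\cdot x(t')\le\prod_j\cos(u_j/2)\le e^{-v}\le\max\big(\tfrac12,1-\tfrac v2\big)\le\frac34+\frac1{4l}\sum_j\cos Lu_j=y(t)\cdot y(t').$$

Thus (2.1) holds in the sublattice of continuous elements of $X$. Since $\|x\|^2\le l^{\alpha/r}$ and $\|y\|^2\ge L^\alpha/4$, Lemma 3.2 gives

$$c(X)^2\ge2^{-2-\alpha/r}L^{\alpha(1-2/r)} .\tag{6.1}$$

Now let $L\to\infty$.

(iii) Suppose that $|x|\in X$ for all $x\in X$. The sets $\{x:\||x|\|\le B\}$ are closed by Fatou's lemma. By Baire's theorem one of them contains a closed ball, of radius $\rho$, centred at a trigonometric polynomial $x_0$. Put

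$$f_n=\prod_{i=1}^n\sqrt2\cos t_i,\qquad z_n=\rho\,n^{-\alpha/(2r)}f_n .$$

Then $\|z_n\|=\rho$, so $\||x_0+z_n|\|\le B$. Also $\|f_n\|_1=(2\sqrt2/\pi)^n$. Since

$$\big||x_0+z_n|-|x_0|-|z_n|\big|^2\le4\|x_0\|_\infty|z_n|,$$

the function $|x_0+z_n|-|x_0|-|z_n|$ is exponentially small in $L^2$. For fixed $A$ and $R=An^{1/r}$, it follows that

$$R^{\alpha/2}E_R(|z_n|)\le2B+o(1).\tag{6.2}$$

The squared Fourier coefficients of $|f_n|$ form the law of $n$ independent copies $K_i$ of a variable $K$ with $\Pr(K=2j)\asymp(1+|j|)^{-4}$. For $r\ge3$ the $r$-th moment of $K$ is infinite, so $n^{-1}\sum|K_i|^r\to\infty$ almost surely. Hence $E_R(|f_n|)\to1$, and the left side of (6.2) tends to $\rho A^{\alpha/2}$. This is a contradiction for large $A$. $\square$

Given $d$ and $\varepsilon>0$, take $r=5/2$ and $\alpha$ small. Every contraction fixing the origin with at most $d$ variables, or at most $d$ components, then acts on $X$ with norm at most $1+\varepsilon$. Yet no Dirichlet form defines an equivalent norm on $X$, because Dirichlet forms satisfy Condition Z.

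## 7. Matrices

Let $X=\mathbb R^N$, with the usual order and $\|x\|^2=x^TAx$, where $A$ is symmetric and positive definite. By Theorem 4.1, $c(X)^2$ is the least ratio between the extreme eigenvalues of $B^{-1}A$, over all symmetric positive definite Z-matrices $B$. It thus measures how well $A$ can be preconditioned by such a matrix.

**Theorem 7.1.** (i) $c(X)^2\le(2+4\log N)\,c_1(X)^2$.

(ii) For each $\beta<1/3$ there are spaces of this kind, with $N$ arbitrarily large, such that $c_1(X)\le C_\beta$ and $c(X)^2\ge(\log N)^\beta$.

**Proof:** (i) Let $y=\Phi(x)\in X^m$, with $\Phi$ a lattice contraction, and let $g$ be a standard Gaussian vector in $\mathbb R^m$. Let $\Lambda$ be the largest norm of the projection of $g$ onto $\operatorname{span}(y(t),y(t'))$, over the $N^2$ pairs $t,t'$. Then $g\cdot y\prec\Lambda x$. A union bound gives $\mathbb E\Lambda^2\le2+4\log N$. By Lemma 3.2,

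$$\|y\|^2=\mathbb E\|g\cdot y\|^2\le(2+4\log N)\,c_1(X)^2\|x\|^2 .$$

(ii) Choose $2<r<3$ and $0<\alpha<2$ with $\beta<\alpha(1/2-1/r)$. Let $L$ be a power of 2, and take $X=X_{r,\alpha}(\mathbb Z_{4L}^{\,l})$ with $l=2L^2$. Theorem 5.4 bounds $c_1(X)$ independently of $L$. The proof of (6.1) applies unchanged, and $\log N=2L^2\log(4L)$. The assertion follows for large $L$. $\square$

The best exponent of $\log N$ therefore lies between $1/3$ and $1$. We have not determined it.
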